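\documentclass[11pt]{article}

\usepackage{fullpage,latexsym,amsmath,amsfonts}
\usepackage{hyperref}

\def\01{\{0,1\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rC}{\mathsf{C}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1. }}{\hfill$\Box$\medskip}

\begin{document}

\title{Quantum random access codes that must be stored almost in full}
\author{Claude}
\date{Autonomous unpublished manuscript}
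\maketitle

\begin{abstract}
A quantum random access code (QRAC) encodes an $n$-bit string into $m$ qubits so that any chosen bit can be read with success probability at least $p$. A receiver who stores all $m$ qubits until he learns which bit is wanted has error at most $1-p$. Lin and de Wolf showed that a receiver who measures at once, and stores only classical information, can still achieve average error $2p(1-p)$. How much of this gap can be closed by storing \emph{some} of the qubits? We show that for the worst-case code the answer is: essentially none of it. For every $p\in(1/2,1)$ and $\eta\in(0,1)$, all sufficiently large $n$, and all $m\geq 12n/\eta$, there is a QRAC on which every receiver who keeps at most $(1-\eta)m$ qubits and unlimited classical information has error at least $2p(1-p)-\eta$, on a random bit of a random string. So the Lin--de Wolf bound is optimal for every $p$, and it remains optimal at every storage rate below~1. Our codes are longer than the strings they encode, and $m$ may be arbitrarily large compared to~$n$.
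\end{abstract}

\section{Introduction}

\subsection{Decoding a quantum random access code before the index is known}

Quantum random access codes, introduced by Ambainis, Nayak, Ta-Shma and Vazirani~\cite{ANTV02}, store a string in such a way that the reader may choose which bit to retrieve.

\begin{definition}
An $(n,m,p)$-QRAC assigns an $m$-qubit density matrix $\rho_x$ to each $x\in\01^n$, and has for each $i\in[n]$ a two-outcome measurement that, for every $x$, outputs $x_i$ with probability at least~$p$ when applied to $\rho_x$.
\end{definition}

The $n$ measurements need not be compatible, so it is not obvious that the reader can do anything useful before he knows~$i$. Lin and de Wolf~\cite[Theorems~2 and~3]{LdW25} proved that he can. For every $(n,m,p)$-QRAC with $p\geq1/2$ there is a single measurement whose outcome $y\in\01^n$ satisfies
\begin{equation}\label{eq:LdW}
\E[d_H(x,y)]\leq 2p(1-p)n\qquad\mbox{for every }x,
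\end{equation}
where $d_H$ is Hamming distance. In terms of the \emph{bias} $\beta=2p-1$, measuring early replaces $\beta$ by~$\beta^2$, since $2p(1-p)=(1-\beta^2)/2$.

Measuring everything and storing everything are two extremes. The following definition covers the strategies in between.

\begin{definition}\label{def:receiver}
A \emph{$q$-qubit receiver} applies an arbitrary quantum operation to $\rho_x$, and keeps $q$ qubits and an arbitrarily long classical record. He is then told an index $i\in[n]$, and outputs a guess for~$x_i$ using what he kept. His \emph{error} is the probability that the guess is wrong, for independent and uniformly random $x$ and~$i$.
\end{definition}

Neither stage is limited in time or workspace. By Eq.~\eqref{eq:LdW}, error $2p(1-p)$ is always achievable with $q=0$, and error $1-p$ is achievable with $q=m$. One might expect a moderate amount of quantum memory to recover most of the difference. After all, $\rho_x$ is determined by only $n$ bits, and an encoder who knows $x$ can achieve success probability $p$ with at most $n+O(\log n)$ \emph{classical} bits, and with far fewer when $p$ is not close to~1~\cite{ANTV02}. So is there some $f(n)$ such that $f(n)$ qubits always suffice to beat $2p(1-p)$ by a constant? Does it at least suffice to keep $99\%$ of the qubits?

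\subsection{Our results: $2p(1-p)$ is optimal at every storage rate below 1}

We answer both questions negatively. Our main result (Theorem~\ref{th:main}) is that for every $p\in(1/2,1)$ and $\eta\in(0,1)$, every $n$ larger than a fixed polynomial in $1/\eta$, $1/(2p-1)$ and $1/(1-p)$, and every $m\geq 12n/\eta$, there is an $(n,m,p)$-QRAC for which
\[
\mbox{every receiver with at most $(1-\eta)m$ qubits has error at least }2p(1-p)-\eta.
\]
This determines the worst-case error as a function of the storage rate $q/m$. It is a step function, equal to $2p(1-p)$ at all rates below~1 and to $1-p$ at rate~1 (Corollary~\ref{cor:rate}). Lin and de Wolf also use their measurement to turn a QRAC into a classical code~\cite[Theorem~5]{LdW25}. Our result shows that any conversion which works by processing the state $\rho_x$ must in general suffer the same loss in success probability, even if its output is allowed to be a quantum code of almost the original length. Note that the theorem concerns codes with $m>n$; we do not know whether shorter codes can behave like this.

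Our codes write $x$ in one of two bases, chosen at random and not revealed. In Section~\ref{sec:nomem} we use a simple code of this kind as a warm-up. It meets Eq.~\eqref{eq:LdW} with equality whenever $\beta^2n$ is a positive integer, and the proof is the triangle inequality for Hamming distance. This argument does not apply to a receiver with quantum memory, because his $n$ potential answers are non-commuting observables, which do not form a string~$y$. In Section~\ref{sec:code} we insert quantum expanders into the change of basis. In Section~\ref{sec:lb} we show that an operator version of the triangle inequality then holds approximately, for all observables on a memory that is too small.

The warm-up code generalizes the $(n,n-1)$-QRAC of Suzuki~\cite{Suz26}, which is built from the signed hypercube matrix that also appears in Huang's work~\cite{Hua19}. Tan and Jafar~\cite{TJ26} used Eq.~\eqref{eq:LdW} to prove that Suzuki's code is optimal. Their argument, which rests on Nayak's bound~\cite{Nay99}, also shows that Eq.~\eqref{eq:LdW} is tight for $\beta^2=1-1/n$. These papers do not consider quantum memory.

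The model of Definition~\ref{def:receiver} comes from bounded-storage cryptography~\cite{DFSS05,BWW08}, where security is known even against adversaries who store almost all transmitted qubits~\cite{DFW15}. There the late message reveals how the data was encoded, for instance in which basis. Here it is independent of the encoding, and Eq.~\eqref{eq:LdW} says that much of the information cannot be hidden at all. Compression with a free classical record was studied in~\cite{BRW18,ISD22}, with the aim of reproducing the statistics of given measurements on all states. Recently, Wolff et al.~\cite{WCDHW26} and Song and Zong~\cite{SZ26} constructed bipartite states that lose mutual information whenever one side is compressed too far. Our task is to show that the loss in guessing probability is the \emph{largest possible}, which requires matching the constant in Eq.~\eqref{eq:LdW}. We borrow from Pisier~\cite{Pis14} the idea that quantum expanders have little correlation with matrices of smaller dimension. That a normalized sum of mostly anticommuting terms is nearly unitary is familiar from Speicher's central limit theorem~\cite{Spe92}.

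\section{Preliminaries}

We write $\norm{Y}$ for the operator norm, $\norm{Y}_F$ for the Frobenius norm, and $|Y|=\sqrt{Y^\dagger Y}$. On the $m$-qubit code space, $\tau(Y)=\Tr(Y)/2^m$ is the normalized trace and $\norm{Y}_\tau=\sqrt{\tau(Y^\dagger Y)}$. Note that $\tau|Y|\leq\norm{Y}_\tau$. A \emph{contraction} has operator norm at most~1, and a \emph{reflection} is a Hermitian unitary. We omit tensor factors that are the identity.

The first $n$ qubits of the code space form a register $\rS$. We write $X_i,Z_i$ for the Pauli matrices on its $i$th qubit, $X^e=\prod_i X_i^{e_i}$ for $e\in\01^n$, and $\Pi_x$ for the projector $\ketbra{x}{x}_{\rS}\otimes I$.

\subsection{Anticommuting operators and quantum expanders}

On an $N$-qubit register $\rC$, define the Jordan--Wigner operators
\[
f_\alpha=Z^{\otimes(\alpha-1)}\otimes\ketbra{0}{1}\otimes I^{\otimes(N-\alpha)},\qquad \alpha\in[N].
\]
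They satisfy $f_\alpha^2=0$ and $f_\alpha f_\alpha^\dagger+f_\alpha^\dagger f_\alpha=I$. For $\alpha\neq\alpha'$, each of $f_\alpha,f_\alpha^\dagger$ anticommutes with each of $f_{\alpha'},f_{\alpha'}^\dagger$.

A list of unitaries on the same space is a \emph{$\lambda$-expander} if $\norm{\E_u[uYu^\dagger]}_F\leq\lambda\norm{Y}_F$ for all traceless~$Y$, where $u$ is uniform over the list. Hastings~\cite{Has07} proved that two Haar-random unitaries and their inverses form a $(\sqrt3/2+o(1))$-expander, with probability tending to~1 as the dimension grows. Taking all products of length $j$ gives the following.

\begin{fact}\label{fact:expander}
There is a constant $r_0$ such that for all $r\geq r_0$ and $j\geq 1$ there is a $0.9^j$-expander on $r$ qubits that consists of $4^j$ unitaries.
\end{fact}

\subsection{Two facts about matrices}

Both facts are standard in spirit; we include proofs for completeness.

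\begin{fact}\label{fact:signs}
Let $c\in(-1,1)$ and $\delta>0$, and suppose that $n\leq N\leq 2n$ and $ne^{-n\delta^2/2}<1/2$. Then there is a matrix $z\in\{\pm1\}^{N\times n}$ such that each column has average at least $c-\delta$, and the matrix $\xi$ with entries $\xi_{\alpha i}=z_{\alpha i}-c$ has $\norm{\xi}\leq 8\sqrt n$.
\end{fact}

\begin{proof}
Choose the entries independently with mean $c$. By Hoeffding's inequality, the first property fails with probability less than $1/2$. For fixed real unit vectors $v,w$, the same inequality gives $\Pr[v^T\xi w>4\sqrt n]\leq e^{-8n}$. The two unit spheres have $1/4$-nets of sizes at most $9^N$ and $9^n$, and $\norm{\xi}$ is at most twice the maximum of $v^T\xi w$ over these nets~\cite[Section~4.4]{Ver18}. So the second property fails with probability at most $9^{3n}e^{-8n}<1/2$.
\end{proof}

\begin{fact}\label{fact:CS}
Let $\psi,\psi'$ be unit vectors on registers $\rA\rE$, with reduced states $\sigma,\sigma'$ on $\rA$. Let $u_\alpha$ act on $\rA$ and $W_\alpha$ on $\rE$, where $\sum_\alpha W_\alpha^\dagger W_\alpha\leq\kappa^2I$ and $\sum_\alpha W_\alpha W_\alpha^\dagger\leq\kappa^2I$. Then
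\[
\Big|\sum_\alpha\ip{\psi'}{(u_\alpha\otimes W_\alpha)\psi}\Big|^2\leq\kappa^2\sum_\alpha\Tr\big(\sqrt{\sigma'}\,u_\alpha\sqrt{\sigma}\,u_\alpha^\dagger\big).
\]
\end{fact}

\begin{proof}
By the polar decomposition, the coefficient matrices of $\psi$ and $\psi'$ are $\sigma^{1/2}V$ and $\sigma'^{1/2}V'$ for contractions $V,V'$. Put $Y_\alpha=VW_\alpha^TV'^\dagger$. Then $\sum_\alpha Y_\alpha Y_\alpha^\dagger$ and $\sum_\alpha Y_\alpha^\dagger Y_\alpha$ are both at most $\kappa^2I$, and
\[
\ip{\psi'}{(u_\alpha\otimes W_\alpha)\psi}=\Tr\big((\sigma'^{1/4}u_\alpha\sigma^{1/4})(\sigma^{1/4}Y_\alpha\sigma'^{1/4})\big).
\]
Apply Cauchy--Schwarz to the sum over $\alpha$. The first factors give $\sum_\alpha\Tr(\sqrt{\sigma'}u_\alpha\sqrt{\sigma}u_\alpha^\dagger)$. The second factors give
\[
\sum_\alpha\Tr\big(Y_\alpha^\dagger\sigma^{1/2}Y_\alpha\sigma'^{1/2}\big)\leq\Big(\sum_\alpha\norm{\sigma^{1/2}Y_\alpha}_F^2\Big)^{1/2}\Big(\sum_\alpha\norm{Y_\alpha\sigma'^{1/2}}_F^2\Big)^{1/2}\leq\kappa^2.
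\]
\end{proof}

\section{Using two bases to match the bound without quantum memory}\label{sec:nomem}

Let $U$ be a reflection on $m\geq n$ qubits that commutes with $X_1,\ldots,X_n$. The \emph{two-basis code} of $U$ is
\begin{equation}\label{eq:code}
\rho_x=\frac{\Pi_x+U\Pi_xU}{2^{m-n+1}}.
\end{equation}
That is, the encoder writes $x$ in $\rS$, leaves the other qubits maximally mixed, and applies $U$ with probability $1/2$. For uniformly random $x$ we have
\begin{equation}\label{eq:Gi}
\E_x[(-1)^{x_i}\rho_x]=G_i/2^m,\qquad\mbox{where }G_i=(Z_i+UZ_iU)/2.
\end{equation}
A reader who knows $i$ can measure halfway between $Z_i$ and $UZ_iU$.

\begin{lemma}\label{lem:twobasis}
For each $i$ there is a measurement that, for every $x$, outputs $x_i$ from $\rho_x$ with probability $(1+\beta_i)/2$, where $\beta_i=\tau\big|(U+Z_iUZ_i)/2\big|$.
\end{lemma}

\begin{proof}
Let $O_i$ be the sign of $G_i$, taken to be 0 on the kernel, and use the POVM $\{(I+O_i)/2,(I-O_i)/2\}$. We have $\rho_x=X^x\rho_0X^x$ and $X^xO_iX^x=(-1)^{x_i}O_i$. Hence the bias $(-1)^{x_i}\Tr(O_i\rho_x)$ does not depend on~$x$. It therefore equals its average, which is $\tau|G_i|$ by Eq.~\eqref{eq:Gi}. Finally $G_i=U\cdot\frac12(U+Z_iUZ_i)\cdot Z_i$, so $\tau|G_i|=\beta_i$.
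\end{proof}

\begin{theorem}\label{th:nomem}
For all integers $0\leq w<n$ there is an $(n,2n,p)$-QRAC with $p=\frac12+\frac12\sqrt{1-w/n}$, on which every measurement with outcome $y\in\01^n$ has $\E[d_H(x,y)]\geq 2p(1-p)n$ for uniformly random~$x$.
\end{theorem}

\begin{proof}
Let $e_1,\ldots,e_n$ be the cyclic shifts of $1^w0^{n-w}$, and let $\rC$ have $n$ qubits. The reflections $\Gamma_\alpha=X^{e_\alpha}\otimes(f_\alpha+f_\alpha^\dagger)$ anticommute, so $U=n^{-1/2}\sum_\alpha\Gamma_\alpha$ is a reflection. The operator $(U+Z_iUZ_i)/2$ consists of the $n-w$ terms of $U$ that do not flip bit $i$, so its square is $(1-w/n)I$. By Lemma~\ref{lem:twobasis}, the two-basis code has the stated success probability, and $2p(1-p)n=w/2$.

Fix $y$. Let $D_y=\sum_xd_H(x,y)\Pi_x$, and let $\Pi_{\leq j}$ be the sum of the $\Pi_x$ with $d_H(x,y)\leq j$. Each term of $U$ flips exactly $w$ bits, so the triangle inequality gives $\Pi_{\leq j}U\Pi_{\leq w-1-j}=0$. Thus $\Pi_{\leq j}+U\Pi_{\leq w-1-j}U\leq I$ for $0\leq j<w$. Summing over $j$ and using $D_y\geq\sum_{j<w}(I-\Pi_{\leq j})$, we obtain $D_y+UD_yU\geq wI$. For any POVM $\{Q_y\}$ this gives
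\[
\E[d_H(x,y)]=\frac12\sum_y\tau\big(Q_y(D_y+UD_yU)\big)\geq w/2.
\]
\end{proof}

\section{Using quantum expanders to build a code that resists memory}\label{sec:code}

This section and the next prove our main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds. Let $p\in(1/2,1)$ and $\eta\in(0,1)$, and let
\[
n\geq\big(\eta(2p-1)(1-p)\big)^{-C}\qquad\mbox{and}\qquad m\geq 12n/\eta.
\]
Then there is an $(n,m,p)$-QRAC on which every $q$-qubit receiver with $q\leq(1-\eta)m$ has error at least $2p(1-p)-\eta$.
\end{theorem}

We will attach to each term $\Gamma_\alpha$ a unitary $u_\alpha$ on a large new register. These unitaries face two competing demands. Most pairs should commute, so that the normalized sum of the $\Gamma_\alpha$ is still close to a reflection. But no small subspace should be nearly preserved by a noticeable fraction of them, since the receiver could store that subspace. We achieve both by placing expanders on the lines of a grid.

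\begin{lemma}\label{lem:unitaries}
There is an absolute constant $C_0$ such that for all $\delta\in(0,1/2]$ and $L\geq\delta^{-C_0}$ there is a list of at most $\delta^{-C_0}$ unitaries $u_\alpha$ on $L$ qubits with the following properties, where $\alpha,\alpha'$ are independent and uniform.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, the unitaries $u_\alpha$ and $u_{\alpha'}$ act on disjoint sets of qubits.
\item[(b)] All density matrices $\sigma,\sigma'$ of rank at most $2^{(1-\delta)L}$ satisfy $\E_\alpha\Tr\big(\sqrt{\sigma'}\,u_\alpha\sqrt\sigma\,u_\alpha^\dagger\big)\leq\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\max(r_0,\lceil6/\delta^2\rceil)$, let $s$ be the least prime that is at least $\ell/\delta$, and let $k=\ell s$. For $C_0$ large enough we have $L\geq k$ and $2^{2k-\delta L/2}\leq\delta/3$. Split the qubits into $k$ blocks of size $\lfloor L/k\rfloor$ or $\lceil L/k\rceil$, indexed by $[\ell]\times\mathbb{F}_s$. For $a,b\in\mathbb{F}_s$, the set of blocks $\Lambda=\{(j,a+bj):j\in[\ell]\}$ is called a \emph{line}. On the qubits of each line, choose a $(\delta/3)$-expander from Fact~\ref{fact:expander}, using the same length $\delta^{-O(1)}$ for all lines. Our list is the concatenation of these $s^2$ expanders. Two independent random lines meet with probability at most $\ell/s\leq\delta$, which proves~(a).

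For (b), let $T$ be a set of at least $\delta k/2$ blocks. For a random line $\Lambda$, the size of $\Lambda\cap T$ is a sum of pairwise independent indicators, with mean $|T|/s\geq3/\delta$. By Chebyshev's inequality,
\begin{equation}\label{eq:miss}
\Pr[\Lambda\cap T=\emptyset]\leq\delta/3.
\end{equation}
For any set $T$ of blocks, let $d_T$ be its dimension and let $\cE_T(Y)=(I_T/d_T)\otimes\Tr_TY$. These maps are commuting orthogonal projections for the Frobenius inner product. Averaging $Y\mapsto uYu^\dagger$ over the expander on $\Lambda$ gives a map within $\delta/3$ of $\cE_\Lambda$, in operator norm with respect to $\norm{\cdot}_F$. (This holds on the qubits of $\Lambda$ by definition, and tensoring with the identity map does not change that norm.) Since $\sqrt\sigma$ and $\sqrt{\sigma'}$ have Frobenius norm~1, the expectation in (b) is at most $\delta/3+\ip{\sqrt{\sigma'}}{\cE\sqrt\sigma}$, where $\cE=\E_\Lambda[\cE_\Lambda]$. The map $\cE$ is positive semidefinite. By Cauchy--Schwarz it therefore suffices to show $\ip{Y}{\cE Y}\leq2\delta/3$ for $Y=\sqrt\sigma$, and likewise for $\sqrt{\sigma'}$.

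Write $Y=\sum_TY_T$, where $Y_T$ is the component of $Y$ that is traceless on each block in $T$ and proportional to the identity on all other blocks. These components are orthogonal, and
\[
\ip{Y}{\cE Y}=\sum_T\Pr[\Lambda\cap T=\emptyset]\cdot\norm{Y_T}_F^2.
\]
By Eq.~\eqref{eq:miss}, the sets with $|T|\geq\delta k/2$ contribute at most $\delta/3$. Any smaller $T$ contains at most $\delta L/2+k$ qubits. Writing $\overline T$ for its complement and using $Y\geq0$, we get
\[
\norm{Y_T}_F^2\leq\norm{\cE_{\overline T}Y}_F^2=\frac{\norm{\Tr_{\overline T}Y}_F^2}{d_{\overline T}}\leq\frac{(\Tr\,Y)^2}{d_{\overline T}}\leq\frac{\mathrm{rank}(\sigma)}{d_{\overline T}}\leq2^{k-\delta L/2}.
\]
There are at most $2^k$ such sets, so together they also contribute at most $\delta/3$.
\end{proof}

\paragraph{The parameters.}
Given $p,\eta,n,m$ as in Theorem~\ref{th:main}, put
\begin{equation}\label{eq:params}
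\beta=2p-1,\quad\gamma=\beta^2(1-\beta^2),\quad\eps=\frac{\eta(1-\beta^2)}{2},\quad\delta=\Big(\frac{\eta\gamma^4}{160}\Big)^2,\quad\frac{1+c}{2}=\beta^2+\eps,
\end{equation}
where the last equation defines $c\in(-1,1)$. We also put $g=(1-c^2)/2$. Since $(1+c)/2\geq\beta^2$ and $(1-c)/2\geq(1-\beta^2)/2$, we have $g\geq\gamma$. For $C$ large enough, the assumption on $n$ implies $n\geq\delta^{-C_0}$ and $ne^{-n\delta^2/2}<1/2$.

The length of the list in Lemma~\ref{lem:unitaries} depends only on $\delta$, as its proof shows, and is at most~$n$. Let $N\in[n,2n]$ be a multiple of that length. The code space consists of $\rS$ ($n$ qubits), $\rC$ ($N$ qubits), and a register $\rA$ of $L=m-n-N\geq n$ qubits. Let $u_1,\ldots,u_N$ be the list on $\rA$, with each entry repeated equally often; this preserves (a) and~(b). Since $6n\leq\eta m/2$ and $\delta\leq\eta/2$, every $q\leq(1-\eta)m$ satisfies
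\begin{equation}\label{eq:rank}
n+N+q\leq3n+(1-\eta)m\leq m-3n-\delta m\leq(1-\delta)L.
\end{equation}
Take $z$ and $\xi$ from Fact~\ref{fact:signs}, and define $e_\alpha\in\01^n$ by $(-1)^{(e_\alpha)_i}=z_{\alpha i}$.

\paragraph{The code.}
On $\rS\rC\rA$, define
\[
\Gamma_\alpha=X^{e_\alpha}\otimes\big(f_\alpha\otimes u_\alpha+f_\alpha^\dagger\otimes u_\alpha^\dagger\big),\qquad H=\frac1{\sqrt N}\sum_{\alpha=1}^N\Gamma_\alpha,\qquad U=\mathrm{sign}(H),
\]
where now $\mathrm{sign}(0)=1$. Then $U$ is a reflection, and it commutes with $X_1,\ldots,X_n$ because $H$ does. Our code is the two-basis code of $U$, as in Eq.~\eqref{eq:code}.

\begin{lemma}\label{lem:isQRAC}
We have $\norm{U-H}_\tau\leq\sqrt{2\delta}$, and the code is an $(n,m,p)$-QRAC.
\end{lemma}

\begin{proof}
For $J\subseteq[N]$ let $H_J=N^{-1/2}\sum_{\alpha\in J}\Gamma_\alpha$. Each $\Gamma_\alpha$ is a reflection, so
\[
H_J^2-\frac{|J|}{N}I=\frac1N\sum_{\alpha<\alpha'\text{ in }J}(\Gamma_\alpha\Gamma_{\alpha'}+\Gamma_{\alpha'}\Gamma_\alpha).
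\]
A summand vanishes if $u_\alpha$ and $u_{\alpha'}$ act on disjoint qubits, so by~(a) at most $\delta N^2/2$ summands are nonzero. Each has norm at most~2. They are orthogonal in the Frobenius inner product, because the summand for $\{\alpha,\alpha'\}$ flips exactly the qubits $\alpha$ and $\alpha'$ of $\rC$. Hence
\begin{equation}\label{eq:flat}
\big\|H_J^2-(|J|/N)I\big\|_\tau\leq\sqrt{2\delta}.
\end{equation}
Taking $J=[N]$ and using $|\mathrm{sign}(h)-h|\leq|h^2-1|$ proves the first claim.

Now fix $i$ and take $J=\{\alpha:z_{\alpha i}=1\}$, so that $(H+Z_iHZ_i)/2=H_J$. The fraction $\nu=|J|/N$ is at least $(1+c-\delta)/2\geq\beta^2+\eps/2$, so $\sqrt\nu\geq\beta+\eps/4$. From Eq.~\eqref{eq:flat} and $\big||h|-\sqrt\nu\big|\leq|h^2-\nu|/\sqrt\nu$ we get $\tau|H_J|\geq\sqrt\nu-\sqrt{2\delta}/\beta$. The bias in Lemma~\ref{lem:twobasis} is therefore
\[
\beta_i\geq\tau|H_J|-\norm{U-H}_\tau\geq\beta+\frac\eps4-\frac{2\sqrt{2\delta}}{\beta}\geq\beta,
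\]
where the last step follows from Eq.~\eqref{eq:params}.
\end{proof}

\section{Lower bound for receivers with quantum memory}\label{sec:lb}

Fix a $q$-qubit receiver with $q\leq(1-\eta)m$. Refining his classical record can only help him. So we may describe his first stage by Kraus operators $K_t:\mathbb{C}^{2^m}\to\mathbb{C}^{2^q}$ with $\sum_tK_t^\dagger K_t=I$, where $t$ is the record. His second stage is described by Hermitian contractions $B_{t,i}$, the difference between the POVM elements for guesses 0 and~1. On the \emph{memory space} $\bigoplus_t\mathbb{C}^{2^q}$ let $B_i=\bigoplus_tB_{t,i}^T$. On the tensor product of the code space and the memory space, define
\[
\phi=2^{-m/2}\sum_{t,j}K_t^\dagger\ket{j}\otimes\ket{t,j},\qquad M=\frac1n\sum_{i=1}^nZ_i\otimes B_i,\qquad M'=UMU.
\]
Then $\phi$ is a unit vector whose reduced state on the code space is maximally mixed, and $M,M'$ are Hermitian contractions. By Eq.~\eqref{eq:Gi}, the receiver's bias (one minus twice his error) is
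\begin{equation}\label{eq:bias}
\frac{1}{n2^m}\sum_{i,t}\Tr\big(B_{t,i}K_tG_iK_t^\dagger\big)=\frac12\ip{\phi}{(M+M')\phi}.
\end{equation}
We want to bound this by roughly $(1+c)/2$.

Here is the idea. If the $B_i$ were the signs of a classical guess $y$, then $M$ would measure the correlation between $y$ and the string in $\rS$. Flipping the bits in a typical $e_\alpha$ multiplies this correlation by about $c$, and undoing such a flip divides it by about~$c$. So we expect one of the two correlations $M,M'$ to be $c$ times the other, which would make their sum at most $1+c$. This alternative can be written as the equation $(M-cM')(M'-cM)=0$, which still makes sense for non-commuting~$B_i$. The next two lemmas show that it holds approximately. Only the first one uses the memory bound.

\begin{lemma}\label{lem:R}
The operator $R=cM^2H-(1+c^2)MHM+cHM^2$ satisfies $\norm{R}\leq32\sqrt\delta$.
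\end{lemma}

\begin{proof}
Since $R$ is block-diagonal in $t$, we may fix $t$, so that the memory space has dimension~$2^q$. The operator $M$ acts only on $\rS$ and the memory. Hence $R=R_0+R_0^\dagger$, where
\[
R_0=\frac1{\sqrt N}\sum_\alpha a_\alpha\otimes f_\alpha\otimes u_\alpha,\qquad a_\alpha=cM^2X^{e_\alpha}-(1+c^2)MX^{e_\alpha}M+cX^{e_\alpha}M^2.
\]
Each $a_\alpha$ is Hermitian. Let $M_\alpha=X^{e_\alpha}MX^{e_\alpha}$ and
\[
F_\alpha=M_\alpha-cM=\frac1n\sum_i\xi_{\alpha i}\,Z_i\otimes B_i.
\]
For every vector $\psi$,
\[
\sum_\alpha\norm{F_\alpha\psi}^2\leq\frac{\norm{\xi}^2}{n^2}\sum_i\norm{(Z_i\otimes B_i)\psi}^2\leq64\norm{\psi}^2.
\]
The coefficients in $R$ were chosen so that
\[
a_\alpha=X^{e_\alpha}\big(cM_\alpha^2-(1+c^2)M_\alpha M+cM^2\big)=X^{e_\alpha}\big(cM_\alpha F_\alpha-F_\alpha M\big).
\]
Thus $\norm{a_\alpha\psi}\leq\norm{F_\alpha\psi}+\norm{F_\alpha M\psi}$, which gives $\sum_\alpha a_\alpha^2\leq16^2I$. It follows that the operators $W_\alpha=a_\alpha\otimes f_\alpha$ satisfy both conditions of Fact~\ref{fact:CS} with $\kappa=16$.

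The $W_\alpha$ act on the register $\rE$ consisting of $\rS$, $\rC$ and the memory. By Eq.~\eqref{eq:rank}, $\rE$ has dimension at most $2^{(1-\delta)L}$. So for all unit vectors $\psi,\psi'$ on $\rA\rE$, the reduced states on $\rA$ have rank at most $2^{(1-\delta)L}$. Fact~\ref{fact:CS} and Lemma~\ref{lem:unitaries}(b) now give $|\ip{\psi'}{R_0\psi}|\leq16\sqrt\delta$.
\end{proof}

We need the same relation with $U$ in place of $H$. These two operators are only known to be close in the norm $\norm{\cdot}_\tau$, so we restrict to vectors for which that is enough. Let $\cV$ be the convex hull of the vectors $(V\otimes B)\phi$, where $V$ is a unitary on the code space and $B$ is a contraction on the memory space. Because $\phi$ is maximally mixed on the code space, every $\psi\in\cV$ satisfies
\begin{equation}\label{eq:tame}
\norm{\psi}\leq1\qquad\mbox{and}\qquad\norm{Y\psi}\leq\norm{Y}_\tau\mbox{ for every operator $Y$ on the code space.}
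\end{equation}
The set $\cV$ contains $\phi$, is closed under negation, and is mapped into itself by $U$, $M$ and~$M'$. It is therefore also mapped into itself by the Hermitian operators
\[
P=(M-cM')/2\qquad\mbox{and}\qquad Q=(M'-cM)/2.
\]

\begin{lemma}\label{lem:PQ}
Let $\omega=10\sqrt\delta$. For all $\psi\in\cV$ we have $\norm{PQ\psi}\leq\omega$ and $\norm{QP\psi}\leq\omega$.
\end{lemma}

\begin{proof}
Let $\widetilde R=cM^2-(1+c^2)MM'+cM'^2$. Then $\widetilde RU$ is the expression for $R$ with $H$ replaced by~$U$. So for $\psi\in\cV$,
\[
(\widetilde RU-R)\psi=cM^2(U-H)\psi-(1+c^2)M(U-H)M\psi+c(U-H)M^2\psi.
\]
The vectors $\psi,M\psi,M^2\psi$ lie in $\cV$. By Eq.~\eqref{eq:tame} and Lemma~\ref{lem:isQRAC}, the right-hand side has norm at most $4\sqrt{2\delta}\leq6\sqrt\delta$. With Lemma~\ref{lem:R} we get $\norm{\widetilde RU\psi}\leq38\sqrt\delta$. Since $U$ maps $\cV$ onto itself and $\widetilde R^\dagger=U\widetilde RU$, the same bound holds for $\widetilde R\psi$ and $\widetilde R^\dagger\psi$. The lemma follows from the identities
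\[
4PQ=-\frac{\widetilde R+c^2\widetilde R^\dagger}{1+c^2}\qquad\mbox{and}\qquad QP=U(PQ)U.
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The code is an $(n,m,p)$-QRAC by Lemma~\ref{lem:isQRAC}, so it remains to bound Eq.~\eqref{eq:bias}. Recall that $g=(1-c^2)/2$. We have
\[
P+cQ=gM,\qquad Q+cP=gM',\qquad P+Q=(1-c)(M+M')/2.
\]
Let $\mu=\norm{P\phi}^2+\norm{Q\phi}^2$, which is at most~2, and consider the vectors
\[
\chi=gMP\phi=P^2\phi+cQP\phi,\qquad\chi'=gM'Q\phi=Q^2\phi+cPQ\phi.
\]
The first expressions for $\chi,\chi'$ give $\norm{\chi}^2+\norm{\chi'}^2\leq g^2\mu$. The second expressions and Lemma~\ref{lem:PQ} give
\[
|\ip{\chi}{\chi'}|\leq|\ip{P\phi}{PQ(Q\phi)}|+|\ip{P^2\phi}{PQ\phi}|+|\ip{QP\phi}{\chi'}|\leq3\omega.
\]
Hence $\norm{\chi+\chi'}^2\leq g^2\mu+6\omega$. On the other hand,
\[
\mu=\ip{\phi}{\chi+\chi'}-c\ip{\phi}{(QP+PQ)\phi}\leq\norm{\chi+\chi'}+2\omega.
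\]
Multiply this by $2\mu$, and use $2\mu\norm{\chi+\chi'}\leq\mu^2+\norm{\chi+\chi'}^2$, to obtain
\[
\mu^2\leq\norm{\chi+\chi'}^2+4\omega\mu\leq g^2\mu+14\omega.
\]
This implies $\mu\leq g^2+14\omega/g^2$. Since also $|\ip{P\phi}{Q\phi}|\leq\omega$, we get
\[
\ip{\phi}{(P+Q)\phi}\leq\norm{P\phi+Q\phi}\leq\sqrt{\mu+2\omega}\leq\sqrt{g^2+16\omega/g^2}\leq g+8\omega/g^3.
\]
Now divide by $1-c$, and use $1-c\geq g\geq\gamma$ and Eq.~\eqref{eq:params}. The receiver's bias is at most
\[
\frac{1+c}{2}+\frac{80\sqrt\delta}{\gamma^4}=\beta^2+\eps+\frac\eta2\leq\beta^2+\eta.
\]
His error is therefore at least $(1-\beta^2-\eta)/2\geq2p(1-p)-\eta$.
\end{proof}

Combined with the upper bound of Lin and de Wolf, this settles the worst case at every storage rate.

\begin{corollary}\label{cor:rate}
For $p\in(1/2,1)$ and $r\in[0,1]$, let $\mathrm{err}(p,r)$ be the supremum, over all $n,m$ and all $(n,m,p)$-QRACs, of the least error of an $\lfloor rm\rfloor$-qubit receiver. Then $\mathrm{err}(p,r)=2p(1-p)$ for $r<1$, and $\mathrm{err}(p,1)=1-p$.
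\end{corollary}

\begin{proof}
For $r<1$, the upper bound is Eq.~\eqref{eq:LdW} and the lower bound is Theorem~\ref{th:main} with $\eta\to0$. For $r=1$, the upper bound holds by definition. It is attained by the classical code that flips each bit independently with probability $1-p$.
\end{proof}

The theorem also applies to a receiver whose memory is large enough but slightly noisy.

\begin{corollary}
Take the code of Theorem~\ref{th:main} with $\eta<1/2$. Suppose a receiver keeps $m$ qubits, encoded in any way he likes, and each of them is erased independently with probability $2\eta$ before he learns~$i$. Then his error is at least $2p(1-p)-\eta-e^{-2\eta^2m}$.
\end{corollary}

\begin{proof}
By Hoeffding's inequality, at least $\eta m$ qubits are erased except with probability $e^{-2\eta^2m}$. The erasure pattern is independent of $x$ and $i$. Conditioned on any such pattern, the receiver is a $q$-qubit receiver with $q\leq(1-\eta)m$.
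\end{proof}

\section{Open problems}

The codes of Theorem~\ref{th:main} use at least $12n/\eta$ qubits, because our proof gives away the registers $\rS$ and $\rC$ and relies only on~$\rA$. Is the theorem still true with $m\leq n$? This would require the qubits that carry $x$ to be incompressible themselves.

One can also ask how sharp the step in Corollary~\ref{cor:rate} is. For fixed $p$, Theorem~\ref{th:main} allows $\eta$ to be a small negative power of $n$, but the receiver must still give up $\eta m$ qubits. Are there, for fixed $p$ and $\eta$, arbitrarily long codes on which giving up a \emph{constant} number of qubits already forces error $2p(1-p)-\eta$? It would help to have a version of Lemma~\ref{lem:unitaries} for ranks up to $2^{L-O(1)}$, in which most pairs of unitaries commute for some reason other than acting on disjoint qubits.

\begin{thebibliography}{WCDHW26}

\bibitem[ANTV02]{ANTV02}
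A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani.
Dense quantum coding and quantum finite automata.
{\em Journal of the ACM}, 49(4):496--511, 2002.

\bibitem[BRW18]{BRW18}
A.~Bluhm, L.~Rauber, and M.~M. Wolf.
Quantum compression relative to a set of measurements.
{\em Annales Henri Poincar\'e}, 19, 2018. arXiv:1708.04898.

\bibitem[BWW08]{BWW08}
M.~Ballester, S.~Wehner, and A.~Winter.
State discrimination with post-measurement information.
{\em IEEE Transactions on Information Theory}, 54(9):4183--4198, 2008.

\bibitem[DFSS05]{DFSS05}
I.~Damg{\aa}rd, S.~Fehr, L.~Salvail, and C.~Schaffner.
Cryptography in the bounded quantum-storage model.
In {\em Proceedings of 46th IEEE FOCS}, pages 449--458, 2005.

\bibitem[DFW15]{DFW15}
F.~Dupuis, O.~Fawzi, and S.~Wehner.
Entanglement sampling and applications.
{\em IEEE Transactions on Information Theory}, 61(2):1093--1112, 2015.

\bibitem[Has07]{Has07}
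M.~B. Hastings.
Random unitaries give quantum expanders.
{\em Physical Review A}, 76:032315, 2007. arXiv:0706.0556.

\bibitem[Hua19]{Hua19}
H.~Huang.
Induced subgraphs of hypercubes and a proof of the sensitivity conjecture.
{\em Annals of Mathematics}, 190(3):949--955, 2019.

\bibitem[ISD$^+$22]{ISD22}
M.~Ioannou, P.~Sekatski, S.~Designolle, B.~D.~M. Jones, R.~Uola, and N.~Brunner.
Simulability of high-dimensional quantum measurements.
{\em Physical Review Letters}, 129:190401, 2022. arXiv:2202.12980.

\bibitem[LdW25]{LdW25}
H.-H. Lin and R.~de~Wolf.
Getting almost all the bits from a quantum random access code.
arXiv:2506.01903, 2025.

\bibitem[Nay99]{Nay99}
A.~Nayak.
Optimal lower bounds for quantum automata and random access codes.
In {\em Proceedings of 40th IEEE FOCS}, pages 369--376, 1999.

\bibitem[Pis14]{Pis14}
G.~Pisier.
Quantum expanders and geometry of operator spaces.
{\em Journal of the European Mathematical Society}, 16(6):1183--1219, 2014.

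\bibitem[Spe92]{Spe92}
R.~Speicher.
A non-commutative central limit theorem.
{\em Mathematische Zeitschrift}, 209:55--66, 1992.

\bibitem[Suz26]{Suz26}
T.~Suzuki.
Analytical construction of $(n,n-1)$ quantum random access codes saturating the conjectured bound.
{\em Physical Review A}, 114:012441, 2026. arXiv:2601.19190.

\bibitem[SZ26]{SZ26}
W.~Song and X.-L. Zong.
Quantum incompressibility with a binary classical reference.
arXiv:2612.03046, 2026.

\bibitem[TJ26]{TJ26}
S.~Tan and S.~A. Jafar.
Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes.
arXiv:2607.10414, 2026.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
{\em High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[WCDHW26]{WCDHW26}
L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche, and A.~Winter.
Incompressible quantum information.
arXiv:2611.28361, 2026.

\end{thebibliography}

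\end{document}
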